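# Reputation and Opacity: The Limits of the Paradox of Interpretable AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Luo, and Zhang show that making an AI uninterpretable can improve the accuracy of a decision-maker who cares almost exclusively about her reputation. We determine how far that requirement can be relaxed in their two-type model, under their assumptions and equilibrium selection. Let θ be the weight on reputation and 1−θ the weight on accuracy. An uninterpretable AI improves accuracy for some parameters if and only if θ > 1/2. If every explanation policy is allowed and the evaluator does not observe outcomes, the threshold is exactly 1/3. If the evaluator observes outcomes, the threshold is zero. In that case, occasionally omitting evidence can remove a share of the loss from career concerns that tends to one half as θ → 0, and no policy does better in the limit. Over many decisions with hidden outcomes and one final evaluation, the expected number of errors that opacity prevents is at most logarithmic in the reputational stake, and this order is attained.

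## 1. Introduction

> *But never give your reasons; for your judgment will probably be right, but your reasons will certainly be wrong.*
> – attributed to Lord Mansfield

> *Worldly wisdom teaches that it is better for reputation to fail conventionally than to succeed unconventionally.*
> – John Maynard Keynes, 1936

An organization that gives its experts an AI must decide how much the AI should explain. A decision-maker (DM) who wants only to be right never loses from a fuller explanation. A DM who also wants to look competent may reject good advice once the explanation shows that a more skilled colleague would reject it.

Li, Li, Luo, and Zhang (2024), henceforth LLLZ, turn this observation into a paradox. An uninterpretable AI leaves the DM unsure whether it has noticed something she missed or has merely read the evidence differently. This doubt can persuade a skilled DM to follow the AI, and an unskilled DM can then follow it without stigma. Their Proposition 3 shows that accuracy can rise as a result when the DM cares only about reputation. Their online appendix extends this to a weight θ on reputation sufficiently close to one, with outcomes revealed to the evaluator.

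Most professionals also care about being right. We therefore ask how much reputation must matter for opacity to help. We measure the benefit of a design by the share it removes of the accuracy loss that career concerns cause under an interpretable AI. The table gives the supremum of this share over parameters that satisfy the assumptions of LLLZ, in the equilibrium they select.

| | Outcomes hidden | Outcomes revealed |
|---|---|---|
| Uninterpretable AI | Always harmful if θ ≤ 1/2; share 2 − 1/θ if θ > 1/2 | The same |
| Best explanation policy | Share 0 if θ ≤ 1/3; share 1 if θ > 1/3 | Positive for every θ; tends to 1/2 as θ → 0; equals 1 if θ > 1/3 |

The first row shows that the paradox in its original form needs a DM who values reputation more than accuracy. With hidden outcomes, the second row extends the lower bound to every explanation policy, including random policies and policies tailored to the DM's own analysis.

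With revealed outcomes, the paradox can be strengthened to arbitrarily weak career concerns. This requires a different mechanism. The AI occasionally leaves a finding out of its explanation, too rarely to sway the skilled DM but often enough to make imitating her less attractive. Finally, we show that with hidden outcomes the gains from opacity accumulate only briefly over a career, because the disagreements that tempt an unskilled DM to imitate are themselves evidence against her.

**Related literature.** The closest work is LLLZ, from which we take the model and the idea of pooling the two sources of disagreement. Weitzner (2024) derives algorithm aversion from pure reputation concerns while holding the algorithm's signal fixed. H. Li (2024) studies a lobbyist who persuades a politician with both accuracy and reputation motives. Our equilibrium condition has the same form as his, and the idea of overcoming reputational reluctance by raising the low type's conviction appears there. His sender does so by adding information, whereas ours does so by removing it. None of these papers obtains the thresholds above.

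Prat (2005) and Fox and Van Weelden (2012) study what an evaluator should observe. We show how that choice changes what an adviser should disclose, treating disclosure as in Kamenica and Gentzkow (2011). Our dynamic argument adapts the likelihood-ratio reasoning of Fudenberg and Levine (1992), Cripps, Mailath, and Samuelson (2004), and Gossner (2011).

## 2. Model

### 2.1. Fundamentals and Signals

We use the model of LLLZ with shorter notation. The state $Z\sim\text{Bernoulli}(\gamma)$, the noise $\varepsilon\sim\text{Bernoulli}(\lambda)$, and a uniformly drawn critical dimension $C\in\{1,2\}$ are independent. The feature in dimension $C$ equals $Z$. The other feature equals $\varepsilon$.

The DM has an attention signal $x\in\{0,1\}^2$, which detects each positive feature with probability $a$ and has no false positives. She also has a comprehension signal $i\in\{1,2\}$. With probability $\tau$ she is a high type, for whom $i=C$. Otherwise she is a low type, for whom $i=C$ with probability $p$. Only she knows her type.

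The AI has an attention signal $u$ of the same kind, with detection probability $b$. Its comprehension signal $j$ equals $C$ with probability $q$. All signal errors are independent. We call $s=(i,x,j,u)$ the *profile*.

### 2.2. Explanations, Payoffs, and Equilibrium

An *explanation policy* is a publicly known, possibly random map from profiles to a finite set of messages. The interpretable AI reports $(j,u)$. The uninterpretable AI reports only its recommendation $A=u_j$. Our lower bounds allow the message to depend on the whole profile, while our constructions use only $(j,u)$.

The DM observes $(i,x)$ and the message, which together we call a *cell*. She then chooses $F\in\{0,1\}$. An evaluator observes the cell and $F$. Outcomes are *revealed* if the evaluator also observes $Z$, and *hidden* otherwise. Comparisons between policies always hold this regime fixed.

The DM's reputation is the evaluator's posterior that she is a high type. As in the online appendix of LLLZ, her payoff is
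$$\theta\cdot\text{reputation}+(1-\theta)\,\mathbb I(F=Z),\qquad \theta\in(0,1).$$
The *stake* $K=\theta/(1-\theta)$ is the value of a perfect reputation, measured in correct decisions.

A decision is *efficient* if it maximizes accuracy given the DM's type and information, with ties resolved in favor of 1. Following LLLZ, we select the perfect Bayesian equilibrium in which the high type is efficient and observations she never generates earn reputation zero. Every policy has exactly one such equilibrium (see the Appendix).

### 2.3. Preliminaries

Define
$$\kappa=(1-a)(1-b),\qquad \mu_H=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa},\qquad d_H=1-2\mu_H,$$
$$\rho=\frac{\gamma(1-\lambda+\lambda\kappa)}{\lambda(1-\gamma+\gamma\kappa)},\qquad \Theta=\frac{q(1-p)}{p(1-q)}.$$

**Assumption 1.** We have $0<\lambda\le\gamma<\frac12$, $a,\tau\in(0,1)$, $b\in(0,1]$, and $\frac12\le p<q<1$. Moreover,
$$(1-p)\gamma(1-\lambda)+\gamma\lambda(1-a)<p\lambda(1-\gamma),\tag{1}$$
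and the same holds with $(q,b)$ in place of $(p,a)$.

**Assumption 2.** (i) $\Theta<\rho/d_H$. (ii) $\gamma(1-a)\ge(1-\gamma)(1-q)$.

These are Assumptions 1–5 of LLLZ written in terms of primitives, except that we exclude an AI that detects nothing ($b=0$). In their notation, Assumption 2 says $p>\tilde p_I$ and $p_U=1$. We call such parameters *admissible* and consider no others. By Lemma 1 of LLLZ, the DM's efficient decision before consulting the AI is $D=x_i$, and the AI's is $A=u_j$.

**Definition 1 (Three Kinds of Profile).** Dimension $k$ is *flagged* if $x_k=1$ or $u_k=1$. A profile is *positive* if $i$ is flagged, *contested* if $j$ is flagged but $i$ is not, and *negative* otherwise.

**Lemma 1 (Where the Types Disagree).** *Suppose the DM observes the whole profile.*

*(i) At positive profiles, decision 1 is strictly more accurate for both types, and the high type is certain that $Z=1$. At negative profiles, decision 0 is strictly more accurate for both.*

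*(ii) At contested profiles, the high type's belief that $Z=1$ is $\mu_H<\frac12$. The low type's is $\mu_L=w+(1-w)\mu_H$, where $w=\rho\Theta/(1+\rho\Theta)>\frac12$.*

*(iii) The distributions $P_H$ and $P_L$ of the profile under the two types have the same support. They satisfy $P_L(s)/P_H(s)\le\ell:=p(1+\rho\Theta)$, with equality at contested profiles.*

Part (iii) says that a contested profile is the worst possible news about the DM's skill, before she has made any decision.

A type's *conviction* at a profile is $|2\Pr(Z=1\mid s,\text{type})-1|$, the accuracy she forgoes by taking the less accurate decision. At contested profiles the convictions are $d_H$ and $d_L=2\mu_L-1$. Since $\mu_H\le\gamma$,
$$d_L+d_H=2w(1-\mu_H)>1-\gamma>\tfrac12.\tag{2}$$
Let $H$ be the probability that the DM is a high type and the profile is contested. Define $L$ likewise for the low type. Then
$$H=\tau(1-q)(1-\gamma+\gamma\kappa)\lambda(1-\kappa),\qquad r:=\frac HL=\frac{\tau}{(1-\tau)\ell}.$$
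For either type, the AI recommends $A=1$ on a fraction $f=b/(1-\kappa)$ of this probability.

The *loss* $\mathcal L$ of a policy is the accuracy attained when both types see the whole profile and act efficiently, minus equilibrium accuracy. We write $\mathcal L_I$ and $\mathcal L_U$ for the losses of the interpretable and uninterpretable AI. When $\mathcal L_I>0$, a policy's *recovered share* is $1-\mathcal L/\mathcal L_I$.

## 3. The Threshold for the Paradox

### 3.1. Interpretable AI

Under an interpretable AI, the only loss comes from low types who imitate the high type at contested profiles.

**Lemma 2 (The Cost of Imitation).** *With hidden outcomes,*
$$\mathcal L_I=\min\{Ld_L,\ H(K-d_L)_+\}.\tag{3}$$
*With revealed outcomes, $\mathcal L_I$ is at most (3) and at least $\min\{Ld_L,\ \mu_HH(K-d_L)_+\}$. If in addition $b=1$, then*
$$\mathcal L_I=\min\Big\{Ld_L,\ H\Big(K-\frac{2d_L}{1-d_L}\Big)_+\Big\}.\tag{4}$$

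Imitators dilute the reputation they seek. However numerous the low types are, each high type at a contested profile gives cover for fewer than $K$ additional errors.

### 3.2. Uninterpretable AI

The uninterpretable AI ends imitation by inducing errors from the high type. These errors can be compared directly with the cover she provided.

**Proposition 1 (Reputation Must Outweigh Accuracy).** *With either hidden or revealed outcomes, the following hold.*

*(i) If $\theta\le\frac12$, the uninterpretable AI yields strictly lower accuracy than the interpretable AI for all admissible parameters.*

*(ii) If $\theta>\frac12$, the supremum of its recovered share over admissible parameters is $2-1/\theta$.*

Persuading a high type at a contested profile costs $d_H$, which can be far below one. But the uninterpretable AI also conceals evidence she overlooked whenever it agrees with her negative decision. The proof shows that the two costs add up to at least one error per high type persuaded at a contested profile. The benefit is below $K$, so the trade pays only if $K>1$.

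## 4. Explanation Policies

Could a better-designed explanation help under weaker career concerns? The following lower bound applies to all designs.

**Lemma 3 (A Floor for Every Policy).** *Every explanation policy satisfies*
$$\mathcal L\ge\min\{Hd_H,\ \omega\mathcal L_I\},$$
*where $\omega=1$ with hidden outcomes and $\omega=1-w$ with revealed outcomes.*

The two terms correspond to the two ways of reducing imitation. A policy can persuade the high type, at cost $Hd_H$. Or it can leave her unpersuaded and mix positive profiles with contested ones, so that the low type becomes more convinced. The high type then errs at those positive profiles, and Lemma 1(iii) bounds how cheaply this can be done.

### 4.1. Hidden Outcomes

**Proposition 2 (When Any Opacity Helps).** *Suppose outcomes are hidden.*

*(i) For given admissible parameters, some policy yields strictly higher accuracy than the interpretable AI if and only if*
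$$K>2(\mu_L-\mu_H)\quad\text{and}\quad Ld_L>Hd_H.$$

*(ii) If $\theta\le\frac13$, the interpretable AI is optimal among all policies for all admissible parameters.*

*(iii) If $\theta>\frac13$, the supremum of the recovered share over policies and admissible parameters is one.*

The second condition in part (i) says that decision 1 is better on average at contested profiles. The first says that the stake exceeds twice the gap between the two types' beliefs. When both hold, it suffices to explain negative recommendations fully and leave positive ones unexplained.

**Remark 1.** With hidden outcomes, the bound in Lemma 3 holds in every perfect Bayesian equilibrium under the policy. Part (ii) therefore survives even if the designer may choose her favorite equilibrium under opacity.

### 4.2. Revealed Outcomes

Revealing outcomes weakly reduces the loss under an interpretable AI, so one might expect it to leave less room for opacity. In fact it removes the threshold.

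**Definition 2 (Omission).** When the AI detects both features, the *omission policy* with rate $\chi$ reports the feature outside dimension $j$ as undetected with probability $\chi$. In every other respect it reports $(j,u)$ truthfully.

This policy never alters a recommendation, misstates its reason, or invents a finding.

**Proposition 3 (Opacity Helps under Arbitrarily Weak Career Concerns).** *Suppose outcomes are revealed. Let $R(\theta)$ be the supremum of the recovered share over policies and admissible parameters.*

*(i) For every $\theta\le\frac13$, there are admissible parameters at which an omission policy yields strictly higher accuracy than the interpretable AI.*

*(ii) For $\theta\le\frac13$,*
$$\tfrac12-\sqrt K\ \le\ R(\theta)\ \le\ \tfrac12(1+K),$$
*and omission policies suffice for the lower bound. In particular, $R(\theta)\to\frac12$ as $\theta\to0$.*

*(iii) For $\theta>\frac13$, $R(\theta)=1$.*

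For intuition, compare (3) and (4) when $b=1$, imitation is partial, and $K$ and $d_L$ are small. Omission that costs the high type $\eta H$ errors raises the low type's conviction by about $\eta$. With hidden outcomes this saves about $\eta H$ errors, so nothing is gained. With revealed outcomes an imitator is rewarded mainly when she turns out to be right, which is about half the time. Imitation is then twice as sensitive to conviction, and omission saves about $2\eta H$ errors.

### 4.3. Extension: Many Decisions

Suppose the DM keeps her type and decides $T$ independent cases in sequence. Outcomes are hidden, and the evaluator sees every cell and decision. Her payoff is $\theta$ times her final reputation plus $1-\theta$ times the number of correct decisions.

We consider any equilibrium in which the high type is always efficient and departures from her decisions earn reputation zero. Let $G_T$ be the expected number of correct decisions under the uninterpretable AI minus that under the interpretable AI.

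**Proposition 4 (A Logarithmic Limit on Total Gains).** *For admissible parameters, such equilibria exist, and all of them satisfy the following.*

*(i) If $\theta\le\frac12$, then $G_T<0$ for every $T\ge1$.*

*(ii) For every $\theta$ and $T$, $G_T\le49\,(1+\ln(1+K))$.*

*(iii) Fix parameters with $g:=Ld_L-\mathcal L_U>0$, and let $J=\sum_sP_L(s)\ln[P_L(s)/P_H(s)]$. As $\theta\to1$,*
$$\sup_TG_T=\Big(\frac gJ+o(1)\Big)\ln K.$$
*Moreover, for large $K$, $G_T<0$ whenever $T>c\ln K$, where $c$ depends only on the fixed parameters.*

Here $g$ is the one-case gain under pure reputation concerns, so $g>0$ is exactly the conclusion of Proposition 3 of LLLZ. That gain can be repeated for about $(\ln K)/J$ cases. By then an interpretable AI has exposed so many disagreements that the low type has little reputation left to protect, while the uninterpretable AI keeps causing errors at a constant rate.

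## 5. Conclusion

In the model of LLLZ, the weight on reputation must exceed 1/2 for an uninterpretable AI to help. With hidden outcomes, it must exceed 1/3 for any form of opacity to help. With revealed outcomes, no positive threshold exists. An organization's choice of what its AI should explain therefore depends on whether it evaluates experts against outcomes.

The constants are specific to two types, two dimensions, and a payoff linear in reputation. Our extremal examples take the AI's comprehension close to perfect, so a large recovered share need not be a large absolute gain. We have also not determined the exact value of $R(\theta)$ for $0<\theta\le\frac13$.

## Appendix. Proofs

### Proof of Lemma 1

Let $\nu(x,u)$ be the probability of $(x,u)$ if both features were independent Bernoulli($\lambda$) variables. Given $C=k$, the actual probability is $\nu(x,u)\varphi_k$. Here $\varphi_k=\gamma/\lambda$ if $k$ is flagged, and $\varphi_k=(1-\gamma+\gamma\kappa)/(1-\lambda+\lambda\kappa)$ otherwise. The ratio of these two values is $\rho\ge1$.

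Given $C=k$ and the profile, $Z=1$ has probability one if $k$ is flagged and probability $\mu_H\le\gamma$ otherwise. This proves (i) and (ii) for the high type. It also covers the low type when both dimensions or neither are flagged.

Suppose exactly one dimension $k$ is flagged, and the low type assigns probability $v$ to $C=k$. Decision 1 improves her accuracy by $v-(1-v)d_H$, so it is strictly better exactly when $v/(1-v)>d_H$. There are four cases.

- If $k=i=j$, the odds $v/(1-v)$ are $\rho pq/[(1-p)(1-q)]>1\ge d_H$.
- If $k=j\ne i$, they are $\rho\Theta>1$, so $v=w$.
- If $k=i\ne j$, they are $\rho/\Theta>d_H$ by Assumption 2(i).
- If $k\ne i=j$, they are less than $\rho(1-p)/p$. Since $\kappa\le1-a$, inequality (1) gives $(1-p)\gamma(1-\lambda+\lambda\kappa)<p\lambda(1-\gamma-\gamma\kappa)$, which says $\rho(1-p)/p<d_H$.

For (iii), both distributions are supported on the profiles with $\nu>0$. Writing $-i$ for the other dimension,
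$$\frac{P_L(s)}{P_H(s)}=p+(1-p)\frac{\Pr(j\mid C=-i)}{\Pr(j\mid C=i)}\cdot\frac{\varphi_{-i}}{\varphi_i}\le p+(1-p)\frac{q\rho}{1-q}=\ell.\tag{5}$$
Equality holds at contested profiles. ∎

### Equilibrium in a Cell

Let $h_z$ and $l_z$ be the joint probabilities of a given cell, state $z$, and the high and low type respectively. Put $h=h_0+h_1$ and $l=l_0+l_1$. Suppose the low type copies the high type's decision with probability $m$. Her expected reputation from copying, multiplied by $l$, is
$$\Psi(m)=\frac{hl}{h+ml}\quad\text{(hidden)},\qquad \Psi(m)=\sum_{z:\,h_z>0}\frac{h_zl_z}{h_z+ml_z}\quad\text{(revealed)}.$$
The other decision earns reputation zero, so the high type has no profitable deviation.

Let $\Delta$ be the accuracy the low type forgoes by copying, also multiplied by $l$. Her optimality conditions are
$$K\Psi(m)\ge\Delta\ \text{ if }m>0,\qquad K\Psi(m)\le\Delta\ \text{ if }m<1.\tag{6}$$
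Because $h_z>0$ implies $l_z>0$, the function $\Psi$ is continuous and strictly decreasing. Hence (6) has a unique solution. Note also that $\Psi$ is nondecreasing in each of the four probabilities and homogeneous of degree one in them.

### Proof of Lemma 2

By Lemma 1, the four probabilities at every contested profile are proportional to
$$(H_0,H_1,L_0,L_1)=\big(H(1-\mu_H),\ H\mu_H,\ L(1-\mu_L),\ L\mu_L\big).$$
Write $\Phi$ for $\Psi$ at these values, and let $m^*$ solve (6) with $\Psi=\Phi$ and $\Delta=Ld_L$. Both types are efficient at all other profiles, so $\mathcal L_I=m^*Ld_L$.

With hidden outcomes, $\Phi(m)=Lr/(r+m)$, and solving (6) gives (3). With revealed outcomes,
$$\Phi(m)=\sum_{z:\,r_z>0}\frac{L_zr_z}{r_z+m},\qquad r_0=\frac r{1-w},\qquad r_1=\frac{r\mu_H}{\mu_L}.\tag{7}$$
Jensen's inequality gives $\Phi(m)\le Lr/(r+m)$. If $\mu_H>0$, then $r_z\ge r\mu_H$ gives $\Phi(m)\ge Lr\mu_H/(r\mu_H+m)$. Both bounds on $\mathcal L_I$ follow, since $m^*$ weakly rises when $\Phi$ rises pointwise. The lower bound is trivial if $\mu_H=0$.

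If $b=1$, then $\mu_H=0$, so $\Phi(m)=HL_0/(H+mL_0)$ with $L_0=L(1-d_L)/2$. Solving (6) gives (4). ∎

### Choice of Parameters

**Lemma 4.** *Any values $0<\lambda\le\gamma<\frac12$, $a\in(0,1)$, $b\in(0,1]$, $\Theta\in(1,\rho/d_H)$, and $r>0$ arise from admissible parameters.*

*Proof.* Let $q\uparrow1$ and define $p<q$ through the prescribed $\Theta$, so that $p\to1$. Assumption 2(ii) eventually holds. So do both versions of (1), because $\gamma\lambda<\lambda(1-\gamma)$. Finally, set $\tau/(1-\tau)=r\ell$. ∎

### Proof of Proposition 1

We first check, as in LLLZ, that $\max\{D,A\}$ is efficient for both types under the uninterpretable AI. Both then choose it, by (6).

- If $D=1$, every profile in the cell is positive.
- If $D=0$ and $A=1$, every profile is positive or contested, so the low type prefers 1. For the high type, condition further on $\varepsilon$. If $\varepsilon=0$, then $Z=1$. If $\varepsilon=1$, the odds of $Z=1$ are $\gamma(1-a)/[(1-\gamma)(1-q)]\ge1$.
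- If $D=A=0$, note that $A=0$ has probability $1-b[qZ+(1-q)\varepsilon]$ given the fundamentals. When $x=(0,0)$, $Z$ and $\varepsilon$ remain independent given the DM's signals, so $A=0$ lowers her belief. When $x_{-i}=1$, state 0 forces $\varepsilon=1$. Then $A=0$ has probability $1-b(1-q)$ in state 0 and at most $1-bq$ in state 1, so it again lowers her belief. Her belief was already below $\frac12$.

*Lower bound.* At contested profiles, this rule loses $(1-f)Ld_L+fHd_H$. The high type also errs with certainty when $x_i=0$, $u_i=1$, $j\ne i$, and $u_j=0$. The joint probability of this event and the high type is
$$H'=\tau(1-q)\gamma(1-a)b(1-\lambda b).$$
Since $1-\lambda b\ge2\lambda(1-b)$, we have $H'\ge2\tau(1-q)\lambda b\gamma\kappa=fH(1-d_H)$. Therefore
$$\mathcal L_U\ge(1-f)Ld_L+fH.$$
A minimum is at most a weighted average, so Lemma 2 gives, in both regimes,
$$\mathcal L_I\le(1-f)Ld_L+fH(K-d_L)_+<(1-f)Ld_L+fHK\le\max\{1,K\}\,\mathcal L_U.$$
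This proves (i). It also bounds the share in (ii) by $1-1/K=2-1/\theta$.

*Tightness.* By Lemma 4, we may take
$$b=1,\qquad\gamma=\tfrac25,\qquad\lambda\uparrow\gamma,\qquad\Theta=\sqrt\rho,\qquad r=d_L/K.\tag{8}$$
Then $d_H=f=1$, $\rho\downarrow1$, $d_L=(\rho\Theta-1)/(\rho\Theta+1)\to0$, and $Ld_L=HK$. By (3) and (4), $\mathcal L_I/H\to K$ in both regimes, whatever the value of $a$.

Set $a=1-r^2$. Outside contested profiles, the rule $\max\{D,A\}$ loses accuracy only on the event defining $H'$. Here $H'=\rho r^2H$, and by Lemma 1(iii) the corresponding probability for the low type is at most $H'/r$. Hence $\mathcal L_U/H\le1+\rho r^2(1+1/r)\to1$. The share tends to $1-1/K$. ∎

### Proof of Lemma 3

Fix a cell, and let $\alpha$ be the fraction of the total contested probability that falls in it. The message is independent of type and state given the profile. The contested part of the cell therefore has probabilities $\alpha(H_0,H_1,L_0,L_1)$. The fractions sum to one, so it suffices to show that the cell contributes at least $\alpha\min\{Hd_H,\omega\mathcal L_I\}$ to the loss.

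Let $h_+$ be the joint probability of the cell, a positive profile, and the high type. Let $l_+$ be the same quantity for the low type, with each profile weighted by her conviction. Lemma 1(iii) gives
$$h_+\ge r\,l_+.\tag{9}$$

*Case 1: $h_+\ge\alpha Hd_H$.* The high type loses $h_+$ by choosing 0 and at least $\alpha Hd_H$ by choosing 1. Either way the claim holds.

*Case 2: $h_+<\alpha Hd_H$.* The high type's efficient decision is 0. Let the low type choose 0 with probability $m$. By (9), the cell's loss is at least
$$h_++m(\alpha Ld_L+l_+)\ \ge\ \alpha mLd_L+(r+m)l_+.\tag{10}$$
If $m\ge m^*$, this is at least $\alpha\mathcal L_I$.

Suppose instead that $m<m^*$, so that $m<1$ and $m^*>0$. Apply (6) to the cell and to the interpretable AI, using the monotonicity and homogeneity of $\Psi$:
$$\alpha Ld_L+l_+\ \ge\ K\Psi(m)\ \ge\ \alpha K\Phi(m)\ \ge\ \alpha Ld_L\frac{\Phi(m)}{\Phi(m^*)}.$$
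In both regimes, $\Phi(m)$ is a sum of positive multiples of terms $1/(r'+m)$ with $0<r'\le r/\omega$; see (7). Thus
$$\frac{\Phi(m)}{\Phi(m^*)}\ge1+\frac{m^*-m}{r/\omega+m}\ge1+\omega\,\frac{m^*-m}{r+m}.$$
It follows that $(r+m)l_+\ge\alpha\omega(m^*-m)Ld_L$. By (10), the cell's loss is at least $\alpha\omega m^*Ld_L=\alpha\omega\mathcal L_I$. ∎

*Proof of Remark 1.* Case 1 uses no equilibrium condition. In Case 2, suppose first that the high type always chooses 0. If $m<1$, Bayes' rule assigns reputation zero to decision 1, so the argument above applies.

Otherwise, let the types choose 1 with probabilities $f_H>0$ and $f_L$. Decision 1 must then carry the strictly higher reputation, since it is less accurate for the high type. If $f_L>f_H$, both decisions are on the equilibrium path and Bayes' rule gives the opposite ranking. Hence $f_L\le f_H$, and the cell's loss is at least $\alpha[f_HHd_H+(1-f_H)Ld_L]\ge\alpha\min\{Hd_H,\mathcal L_I\}$. ∎

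### Proof of Proposition 2

Consider the policy that reports $(j,u)$ when $A=0$ and only the recommendation when $A=1$. Its cells with $A=0$ are those of the interpretable AI. Its cells with $A=1$ are those of the uninterpretable AI, where both types choose 1. In either regime, its loss is therefore
$$(1-f)\mathcal L_I+fHd_H.\tag{11}$$

By (11) and Lemma 3, with hidden outcomes some policy improves on the interpretable AI exactly when $\mathcal L_I>Hd_H$. By (3), this means $Ld_L>Hd_H$ and $K>d_L+d_H=2(\mu_L-\mu_H)$, which proves (i). Part (ii) follows from (2), since $\theta\le\frac13$ means $K\le\frac12$.

For (iii), fix $K>\frac12$. Let $\delta\downarrow0$ and take
$$\gamma=\lambda=\tfrac12-\delta,\qquad a=\delta^2,\qquad b=\delta,\qquad\Theta=1+\delta,\qquad r=1.$$
Then $\rho=1$, $f\to1$, $\mu_H\to\frac12$, $d_H\to0$, and $d_L\to\frac12$. In particular, Lemma 4 applies for small $\delta$. By Lemma 2, in both regimes,
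$$\mathcal L_I/H\ge\min\{d_L,\ \mu_H(K-d_L)\},$$
and the right side has a positive limit. By (11), the recovered share is $f(1-Hd_H/\mathcal L_I)\to1$. ∎

### Proof of Proposition 3

The preceding construction proves (iii). From now on, let $K\le\frac12$.

*Upper bound.* By (2) and Lemma 2, $Hd_H\ge\mathcal L_I$. Lemma 3 then bounds the recovered share by $w$. If $\mathcal L_I>0$, then $K>d_L\ge2w-1$, so $w<(1+K)/2$.

*Construction.* Take the parameters (8) with $a=\frac14$, so that $\mathcal L_I/H\to K$. Fix $\eta\in(0,\frac12]$ and use the omission policy with rate $\chi=2\eta$.

A cell can combine two profiles only if its message reports a detection in dimension $j$ alone. If $i=j$ or $x_i=1$, such a cell contains only positive profiles and causes no loss. If $i\ne j$ and $x_i=0$, it combines a contested profile with a fraction $\chi$ of the profile that has the same $(i,x,j)$ and $u=(1,1)$. At the latter profile, $Z=1$ for certain. These four cells contain all contested profiles, so all the loss arises in them.

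For the high type, the omitted profile has weight $\chi\gamma(1-a)/(1-\gamma)=\eta$ relative to the contested one. By (5), its relative weight for the low type is
$$\eta'=\eta\,\frac{1+\Theta}{1+\rho\Theta}.$$
The four cells are proportional and can be treated as one, with
$$h_0=H,\qquad h_1=\eta H,\qquad l_0=L\,\frac{1-d_L}2,\qquad l_1=L\Big(\frac{1+d_L}2+\eta'\Big).$$
Since $\eta<1$, the high type chooses 0. Let the low type copy her with probability $m$, and put $\xi=mL(d_L+\eta')/H$. The policy's loss is exactly $H(\eta+\xi)$.

If $m>0$, multiplying the first inequality of (6) by $m/H$ gives
$$\xi\le K\Big[\frac{ml_0}{H+ml_0}+\eta\,\frac{ml_1}{\eta H+ml_1}\Big]\le K\Big[\frac{\xi}{\xi+\beta}+\eta\Big],\qquad\beta:=\frac{2(d_L+\eta')}{1-d_L}.$$
This also holds when $m=0$. As $\lambda\uparrow\gamma$, we have $\beta\to2\eta$, and $\xi$ stays bounded. Its upper limit $\bar\xi$ therefore satisfies
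$$Q(\bar\xi)\le K\eta,\qquad\text{where }Q(\xi):=\xi\Big(1-\frac K{\xi+2\eta}\Big).$$
The function $Q$ is strictly increasing for $\xi\ge(K-2\eta)_+$.

For (i), choose $\eta<K(1-K)/(1+K)$. Then
$$Q(K-\eta)=\eta\,\frac{K-\eta}{K+\eta}>K\eta,$$
so $\eta+\bar\xi<K$. The policy's loss is thus below $\mathcal L_I$ when $\lambda$ is close enough to $\gamma$.

For the lower bound in (ii), choose $\eta=K/2$. Then $Q(\xi)=\xi^2/(\xi+K)$, and
$$Q(K^{3/2})=\frac{K^2}{1+\sqrt K}\ge K\eta.$$
Hence $\bar\xi\le K^{3/2}$. The lower limit of the recovered share is $1-(\eta+\bar\xi)/K\ge\frac12-\sqrt K$. ∎

### Proof of Proposition 4

Under the uninterpretable AI, the types have the same efficient rule, and departing from it costs the low type both accuracy and reputation. Both follow it, and the total loss is $T\mathcal L_U$.

Now consider the interpretable AI. Let $\mathbb E$ denote expectation under the low type, and let $I_t$ indicate that profile $s_t$ is contested. Define
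$$o_t=\frac\tau{1-\tau}\prod_{k\le t}\frac{P_H(s_k)}{P_L(s_k)}.$$
Let $m_t$ be the probability, given $s_1,\dots,s_t$, that the low type matches the high type's first $t$ decisions. A matching record has reputation $\pi_t=o_t/(o_t+m_t)$, and any other record has reputation zero.

*Existence.* These reputations are continuous in the low type's mixed strategy. Kakutani's theorem therefore yields a strategy that is a best response to the reputations it induces. Complete it with optimal play at histories she does not reach. The high type cannot gain accuracy or reputation by deviating, so this is an equilibrium.

*A bound on imitation.* After a mismatch, the low type acts efficiently. She also does so at uncontested profiles, where any other decision costs both accuracy and reputation. The total loss is thus
$$\mathcal L^T=(1-\tau)d_L\sum_{t=1}^T\mathbb E[I_tm_t],\qquad\text{and}\qquad G_T=\mathcal L^T-T\mathcal L_U.$$
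Reputation is a martingale under the evaluator's belief, whose expectation we write $\mathbb E'$. At a matching record with $m_t>0$, Bayes' rule and Jensen's inequality give
$$\mathbb E[\pi_T\mid\text{record}]=\frac{\mathbb E'[\pi_T(1-\pi_T)\mid\text{record}]}{1-\pi_t}\le\pi_t.$$
Copying at a contested profile costs at least $d_L$ relative to acting efficiently from then on. So $I_tm_t>0$ requires $K\pi_t\ge d_L$, and
$$I_t\,d_Lm_t\le I_t\min\{d_L,\ (K-d_L)_+\,o_t\}.\tag{12}$$

*Part (i).* We have $(1-\tau)\mathbb E[I_t]=L$ and $(1-\tau)\mathbb E[I_to_t]=H$. By (12) and (3), $\mathcal L^T\le T\mathcal L_I$. Proposition 1(i) completes the argument.

*Part (ii).* Combining (1) with $\gamma\ge\lambda$ and Assumption 2(ii) gives $(1-p)+(1-q)<p$. Since $p<q$, it follows that $q>\frac23$ and
$$\ell\ge1+\frac{(1-p)(2q-1)}{1-q}>2q>\tfrac43.$$
Put $y_t=Ko_t/d_L$, a positive martingale under the low type. By (12), $I_tm_t\le I_t\min\{1,y_t\}$.

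Let $V(y)=(1+y)\ln(1+y)-y\ln y$. This function is increasing, with $V(0)=0$, $V''(y)=-1/[y(1+y)]$, and $V(y)\le1+\ln(1+y)$. By concavity,
$$B_t:=V(y_{t-1})+V'(y_{t-1})(y_t-y_{t-1})-V(y_t)\ge0.$$
The martingale property gives $\sum_{t\le T}\mathbb E[B_t]\le V(y_0)$. When $I_t=1$, we have $y_{t-1}=\ell y_t$, and Taylor's formula gives
$$B_t=\int_1^\ell\frac{(v-1)y_t}{v(1+vy_t)}\,dv\ \ge\ \min\{1,y_t\}\int_1^{4/3}\frac{v-1}{v(1+v)}\,dv=\min\{1,y_t\}\ln\tfrac{49}{48}.$$
Since $\ln\frac{49}{48}\ge\frac1{49}$, we obtain $\mathcal L^T\le49\,c_0V(K\tau/c_0)$, where $c_0=(1-\tau)d_L\le1$. Concavity gives $c_0V(K\tau/c_0)\le V(K\tau)\le1+\ln(1+K)$.

*Part (iii), upper bound.* Note that $0<J<\infty$ by Lemma 1(iii) and $\ell>1$. Fix $\delta\in(0,1)$. The function $\psi(\sigma)=-\ln\mathbb E[(P_H/P_L)^\sigma]$ has $\psi(0)=0$ and $\psi'(0)=J$. Choose $\sigma\in(0,1)$ with $\psi(\sigma)\ge\sigma J/(1+\delta)$, and put $n=\lceil(1+\delta)(\ln K)/J\rceil$. Since $\min\{1,y\}\le y^\sigma$,
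$$\sum_{t>n}\mathbb E[\min\{1,y_t\}]\le\frac{y_0^\sigma e^{-n\psi(\sigma)}}{1-e^{-\psi(\sigma)}}=O(1)\quad\text{as }K\to\infty.$$
Hence, uniformly in $T$,
$$G_T\le Ld_L\min\{T,n\}-T\mathcal L_U+O(1)\le gn+O(1).$$
Because $\mathcal L_U>0$, the first inequality also gives $G_T<0$ for $T>c\ln K$ with a suitable $c$.

*Part (iii), lower bound.* Take $T=\lfloor(1-\delta)(\ln K)/J\rfloor$. Under the low type, $\ln o_t$ is a random walk with bounded steps and drift $-J$. By Kolmogorov's inequality, with probability $1-o(1)$,
$$\ln o_t\ge\ln o_0-tJ-T^{2/3}\quad\text{for all }t\le T.\tag{13}$$
Consider any date at which this inequality holds. For large $K$, Chebyshev's inequality gives conditional probability at least $\frac12$ that
$$o_T\ge o_0\,e^{-TJ-2T^{2/3}}\ge K^{-1+\delta/2}.$$
A record that matches to the end earns reputation at least $o_T/(1+o_T)$. Preserving such a record is therefore worth at least $K^{\delta/2}/4$ correct decisions. For large $K$ this exceeds $T$, the most that a mismatch could gain.

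Thus $m_t=1$ for all $t$ on the event (13). It follows that $\mathcal L^T\ge T(Ld_L-o(1))$ and $G_T\ge T(g-o(1))$. Letting $\delta\downarrow0$ completes the proof. ∎
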